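\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}

\title{Deterministic State Transitions Give\\ Memoryless Policies a Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy optimization when one memoryless deterministic policy must serve several models, or otherwise cannot see the whole state, and the state transition has a deterministic component. This covers the weighted objective of the GDPG algorithm of Cai, Pan and Tang, finite ensembles of deterministic simulators, and smooth partially observed problems in which the agent sees its last action.

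Our main theorem holds under the discount condition that guarantees a policy gradient. It says that an interior local maximizer among memoryless policies, in the $C^1$ norm, is a stationary point among policies that remember everything since the deterministic component was last interrupted. A local maximizer of a weighted return over distinguishable deterministic models is therefore never a compromise after the first step: the action gradient of every model vanishes separately. The theorem is false in the $C^2$ norm, where a version with one step of memory survives for non-recurrent policies. For every discount factor, smooth memoryless policies also approach the optimal value of policies with memory.

We apply these results to GDPG. We determine its dual function over unrestricted smooth policies and bound the optimal weight. We also give an MDP in which, for every weight other than $0$ and $1$, no interior policy satisfying the discount condition is a $C^1$-local maximizer.
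\end{abstract}

\section{Introduction}

Policy gradient methods are a standard tool for reinforcement learning with continuous actions. Silver et al.\ \cite{silver} differentiate the return of a deterministic policy when transitions have smooth densities, and DDPG \cite{ddpg} combines their formula with neural networks. Cai, Pan and Tang \cite{cpt} allow transitions that are deterministic with some probability and stochastic otherwise. Under a bound on the discount factor, they find that the gradient exists and keeps its form. Their algorithm, GDPG, trains one policy on a weighted sum of its returns in the true Markov decision process (MDP) and in a deterministic model. They leave the optimal weight open.

Training one policy on several models is also the basis of domain randomization and of ensemble methods \cite{peng,epopt}. The policy is not told which model it is in. The weighted gradient vanishes when the action gradients of the models cancel on average, so one expects the optimum to be a compromise among them. This raises a basic question:\\
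{\em If state transitions have a deterministic component, can a compromise be a local maximum?}

We show that it cannot. A deterministic transition carries arbitrarily fine details of the action into the next state. A perturbation of the policy with height and wavelength of order $\eps$ can write a message there and read it one step later. Writing costs $o(\eps)$, while acting on the message gains an amount of order $\eps$.

That real-valued actions can carry messages is an old observation in decentralized control \cite{bismut,sandell}. It concerns the optimal value and uses discontinuous strategies. Our main point is that perturbations of \emph{arbitrarily small slope} suffice, for arbitrarily long memory, within one stationary policy. This turns signaling into a necessary condition for local optimality. It also bears on a second question:\\
{\em What does the weight between a deterministic model and the true MDP achieve?}

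Our contributions are the following.
\begin{itemize}
\item Smooth memoryless policies approximate the return of policies with memory, for every discount factor (Theorem~\ref{thm:global}).
\item Local maximizers among memoryless policies satisfy the first-order conditions of the problem with memory (Theorem~\ref{thm:main}, the main result). For non-recurrent policies, a violation with one step of memory gives directions of arbitrarily large positive curvature (Theorem~\ref{thm:saddle}). An example shows that the $C^1$ norm in the first statement cannot be replaced by $C^2$, and that one step in the second cannot be replaced by two.
\item Over unrestricted smooth policies, the GDPG objective couples the model to the true MDP only through the first action. Its optimal weight is $0$ or $1$, up to the effect of that action (Theorem~\ref{thm:gdpg}).
\end{itemize}

\section{Preliminaries}

A \emph{domain} is the product of a compact convex set with nonempty interior and a flat torus. Either factor may be absent. The state space $X$ is a finite disjoint union of domains, and the observation space $S$ is a domain. The action space $A\subset\R^m$ is compact and convex with nonempty interior. In state $x$ the agent observes $s=o(x)$. The transition is a mixture of deterministic maps,
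\begin{equation}\label{kernel}
P(x,a,\cdot)=\int f(x,a,w)\,\delta_{T(x,a,w)}\,\lambda(dw),
\end{equation}
where $\lambda$ is a finite measure, $f\ge0$ and $\int f\,d\lambda=1$. The maps $o,T,f$ and the reward $r$ are smooth in $(x,a)$ and measurable in $w$. They and their derivatives are bounded uniformly in $w$. The initial law $p_0$ is arbitrary, $\gamma\in(0,1)$, and $J=\E\sum_{t\ge0}\gamma^t r(x_t,a_t)$.

A \emph{memoryless policy} is a Borel map $\mu:S\to A$. It is \emph{interior} if its values lie in the interior of $A$. We identify functions on $S$ with their compositions with $o$. Let $V^\mu$ and $Q^\mu$ be the value functions on $X$ and $X\times A$, and put
\[
q(x)=\nabla_aQ^\mu(x,a)\big|_{a=\mu(x)},\qquad \rho(g)=\E\sum_t\gamma^tg(x_t).
\]
The policy gradient in a direction $U$ is $\rho(q\cdot U)$. We call $\mu$ a \emph{$C^j$-local maximizer} if $J(\mu+u)\le J(\mu)$ for all admissible $u:S\to\R^m$ of sufficiently small $C^j$ norm.

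Write $F_w(x)=T(x,\mu(x),w)$ and $f_w(x)=f(x,\mu(x),w)$. Let $L_w(x)$ be the maximum of the operator norm of $\nabla F_w$ on the component of $x$, and set
\[
\kappa_j(\mu)=\gamma\sup_x\int f_w(x)L_w(x)^j\,\lambda(dw).
\]
The following routine lemma is proved in Appendix A.

\begin{lemma}\label{lem:reg}
Let $j\in\{1,2\}$. On the set of $C^j$ policies with $\kappa_j<1$, the functions $V^\mu$ and $Q^\mu$ are $C^j$ and depend continuously on $\mu$, in the $C^j$ norms.
\end{lemma}

\paragraph{The deterministic component.} Throughout, we are given smooth maps $\ell:S\to\R^d$, called the \emph{channel}, and $\Lambda_1,\dots,\Lambda_K:S\times A\to\R^d$. Each transition has a \emph{type} $\iota\in\{0,\dots,K\}$, which is a measurable function of $w$ and of the component of $x$.
\begin{itemize}
\item If $\iota=i\ge1$, the next observation satisfies $\ell(s')=\Lambda_i(s,a)$.
\item Transitions of type $0$ \emph{erase} the channel: $\Pr(\iota=0,\ \ell(s')\in\cdot\mid x,a)\le\nu$, for a fixed finite measure $\nu$ without atoms.
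\end{itemize}
We write $\iota_t$ for the type of the step from $t$ to $t+1$. There are two main instances.

\emph{Several models.} As in \cite{cpt}, model $i$ moves from $s$ to $T_i(s,a)$ with probability $f_i(s,a)$, and otherwise samples a smooth density. Let $X$ have one copy of $S$ for each model. Draw the copy uniformly at time $0$ and multiply its reward by a weight $\alpha_i$. Then $J$ is a positive multiple of $\sum_i\alpha_iJ_i$. In \eqref{kernel}, $\lambda$ is an atom, for the deterministic step, plus Lebesgue measure on $S$, where $T(x,a,w)=w$. Let $\ell$ be an embedding of $S$. Each model with $f_i\not\equiv0$ contributes a type with $\Lambda_i=\ell\circ T_i$, and stochastic steps have type $0$. The existence condition of \cite{cpt} is $\gamma nc\max_s f_i(s,\mu(s))<1$, where $n=\dim S$ and $c$ bounds the entries of the closed-loop Jacobian. If it holds in each model, then $\kappa_1<1$.

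\emph{Last action observed.} Take any problem of the form \eqref{kernel} whose observation includes the previous action. Let $\ell$ be that coordinate, $K=1$ and $\Lambda_1(s,a)=a$. Nothing is ever erased. The other coordinates may involve hidden variables, noise, and any number of continuously randomized parameters.

\subsection{Why does the gradient formula not settle the question?}

The formula is the same for deterministic and stochastic transitions. The difference appears at the next order.

\begin{exmp}\label{ex:circle}
Let $S=\R/\mathbb Z$ with the uniform initial law, and let $A=[-1,1]$. Two equally weighted models have
\[
T_\pm(s,a)=s+c_\pm+a,\qquad r_\pm(s,a)=\pm\delta a-a^2/2,
\]
where $\delta>0$ and $1,c_+,c_-$ are rationally independent. The gradient of the average return vanishes at the compromise $\mu=0$. Under the policy $\eps U$ with $U(s)=\cos2\pi Ns$, we have
$s_t=s_0+tc_\pm+\eps\sum_{j<t}U(s_0+jc_\pm)+O(\eps^2t^2)$.
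With $\phi(y)=\sum_{k\ge1}\gamma^k\sin2\pi ky$, this gives
\[
J(\eps U)=\frac{\eps^2}{1-\gamma}\Big(\frac{\pi\delta N}{2}\big[\phi(Nc_-)-\phi(Nc_+)\big]-\frac14\Big)+o(\eps^2).
\]
By Kronecker's theorem the coefficient is unbounded above in $N$, however small the disagreement $\delta$ is.
\end{exmp}

\section{Memory From Deterministic State Transitions}

The \emph{excursion} $h_t$ is the list of observations from the last erasure, or from time $0$, up to time $t$. Thus $h_0=(s_0)$, and $h_{t+1}$ is $(s_{t+1})$ if $\iota_t=0$ and $(h_t,s_{t+1})$ otherwise. An \emph{excursion policy} plays $a_t=\pi(h_t)$ for a Borel map $\pi$. If nothing is erased, these are all the deterministic policies that depend on the history of observations. We regard a memoryless policy as an excursion policy that uses only the last entry.

We need the action to have some influence on the channel.

\medskip
{\bf Condition A.1}: For all $i,s,a$, the matrix $\nabla_a\Lambda_i(s,a)$ is not zero.
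\medskip

\begin{lemma}\label{lem:code}
Assume A.1. Let $\Omega$ be a finite set with a distinguished element called blank, let $\nu'$ be a finite measure on $\R^d$, and let $\eta>0$. There are Borel maps $c:\R^d\to\Omega$ and $a':S\times A\times\Omega\to A$ such that $\nu'(c\ne\mathrm{blank})<\eta$ and, for all $s,a,\omega,i$,
\[
|a'(s,a,\omega)-a|<\eta,\qquad c\big(\Lambda_i(s,a'(s,a,\omega))\big)=\omega .
\]
\end{lemma}

The idea is to color a fine grid at random. Near any action there are so many nearly equivalent actions that one of them lands on the desired color for every type. Using the colors to store a rounded excursion gives the next theorem. Both proofs are in Appendix B.

\begin{theorem}\label{thm:global}
Assume A.1. For every excursion policy $\pi$, continuous memoryless policy $\mu_0$ and $\eps>0$, there is a smooth memoryless policy $\mu$ with
\[
|J(\mu)-J(\pi)|<\eps,\qquad \|\mu-\mu_0\|_\infty\le\|\pi-\mu_0\|_\infty+\eps .
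\]
\end{theorem}

Hence the two classes have the same optimal value, and a continuous $C^0$-local maximizer is also a local maximizer among excursion policies. The policies in this construction are very steep, however. The theorem says nothing about whether a compromise is stable under perturbations of small slope.

\section{Local Maxima With General State Transitions}

For the local result we also ask that different types be distinguishable under the policy $\mu$.

\medskip
{\bf Condition A.2}: Almost surely, for each $t$, the points $\Lambda_1(s_t,a_t),\dots,\Lambda_K(s_t,a_t)$ are distinct.
\medskip

This holds for every policy if $K=1$, or if the models never predict the same next state. When the last action is observed, A.1 and A.2 are both automatic.

\begin{theorem}[The Memory Theorem]\label{thm:main}
Let $\mu$ be an interior $C^1$ policy with $\kappa_1(\mu)<1$, and assume A.1 and A.2. If $\mu$ is a $C^1$-local maximizer among memoryless policies, then
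\begin{equation}\label{memory}
\E\sum_{t\ge0}\gamma^t\,q(x_t)\cdot\psi(h_t)=0
\end{equation}
for every bounded Borel $\R^m$-valued function $\psi$ of the excursion. In particular, if nothing is erased, then for every $t$
\[
\E\big[\nabla_aQ^\mu(x_t,a_t)\,\big|\,s_0,\dots,s_t\big]=0\quad\text{almost surely.}
\]
\end{theorem}

For continuous $\psi$, the left side of \eqref{memory} is the derivative of $J$ along the excursion policies $\mu+\eps\psi$. Vanishing of the ordinary policy gradient gives \eqref{memory} only when $\psi$ depends on $s_t$ alone.

The proof is in Appendix C and has two parts. First, a hierarchy of random perturbations removes all repetitions of channel values, at negligible cost. Second, we attach rapidly varying random phases to the channel. The policy slightly biases a phase at the next step, by an amount that depends on the current observation and on another phase at the current step. A chain of $k$ such relays carries a product of functions of the last $k$ observations. If \eqref{memory} failed, acting on that product would increase $J$.

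\begin{corollary}\label{cor:models}
Consider several models with nonzero weights, and let $\mu$ be a local maximizer as in Theorem~\ref{thm:main}. Let $q_i$ be the action gradient in model $i$, and let $F_i(s)=T_i(s,\mu(s))$. Then, almost surely in model $i$, $q_i$ vanishes at every state reached by a deterministic step. If $p_0$ has full support and $f_i>0$, then $q_i=0$ on $F_i(S)$.
\end{corollary}

\begin{proof}
Let $\psi(h_t)=q_i(s_t)$ if $h_t$ has at least two entries and $s_t=F_i(s_{t-1})$, and let $\psi=0$ otherwise. By A.2 only model $i$ contributes to \eqref{memory}, and its contribution is a nonzero multiple of an expected sum of squares. The last claim follows by continuity.
\end{proof}

\subsection{Finer Norms and Finite-Dimensional Policy Classes}

In finer norms we assume that channel values do not repeat. Put
\[
\cZ_{-1}=\{\ell(s_0)\},\qquad
\cZ_t=\{\Lambda_1(s_t,a_t),\dots,\Lambda_K(s_t,a_t),\ell(s_{t+1})\}\quad(t\ge0).
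\]

{\bf Condition A.3}: Almost surely, the sets $\cZ_t$ are pairwise disjoint.
\medskip

When the last action is observed, this says that the action coordinate never takes exactly the same value twice.

\begin{theorem}\label{thm:saddle}
Let $\mu$ be an interior $C^2$ policy with $\kappa_2(\mu)<1$. For $U\in C^1$,
\[
J(\mu+\eps U)=J(\mu)+\eps\rho(q\cdot U)+\eps^2\mathcal H_\mu[U]+o(\eps^2),
\]
where $\mathcal H$ is continuous in $(\mu,U)\in C^2\times C^1$. Assume A.1--A.3. Suppose that \eqref{memory} fails for some $\psi$ that vanishes on excursions of length one and otherwise depends only on the last two observations. Then
\[
\sup\{\mathcal H_\mu[U]:\ U\in C^\infty(S,\R^m),\ \|U\|_\infty\le1\}=\infty .
\]
\end{theorem}

The proof is in Appendix D. Such a policy is not a $C^j$-local maximizer for any $j$. It is not a limit of parametric local maximizers either. Indeed, take increasing linear spaces of $C^2$ functions whose union is dense in $C^1$, and let $\mu_n$ be a local maximizer in the $n$th space. Some fixed $U$ in the union has $\mathcal H_\mu[U]>0$. If $\mu_n\to\mu$ in $C^2$, then $\mathcal H_{\mu_n}[U]>0$ for large $n$, a contradiction.

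\subsection{The GDPG Objective}

Let $S$ be convex, and let the true MDP move to $T(s,a)$ with probability $f(s,a)$ and sample a smooth density otherwise. The augmented MDP of \cite{cpt} has the same reward and the deterministic transition $T_*(s,a)=\E[s'\mid s,a]$. We mark the true MDP by $\circ$ and the augmented one by $*$. GDPG ascends
\[
\mathcal J_\alpha=(1-\alpha)J_*+\alpha J_\circ .
\]
Its dual program asks for the weight that minimizes $g(\alpha)=\sup_\mu\mathcal J_\alpha(\mu)$. We take this supremum over all smooth memoryless policies.

Let bars denote optimal values and optimal stationary policies, and define
\[
\delta_*=\bar J_*-\int\bar Q_*(s,\bar\mu_\circ(s))\,p_0(ds)\ \ge0 .
\]
This is what the model loses by following the true optimal policy for a \emph{single} step.

\begin{theorem}\label{thm:gdpg}
Assume $\nabla_aT_*\ne0$ everywhere. Assume also that either $f\equiv0$, or $\nabla_aT\ne0$ and $T\ne T_*$ everywhere.
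\begin{enumerate}
\item[(a)] Let $p_0$ have full support and let $\alpha\notin\{0,1\}$. If an interior $C^1$ policy with $\kappa_1<1$ is a $C^1$-local maximizer of $\mathcal J_\alpha$, then $q_*=0$ on $F_*(S)$, and $q_\circ=0$ on the interior of $F_*(S)$.
\item[(b)] For every $\gamma\in(0,1)$ and $\alpha\in[0,1]$,
\[
g(\alpha)=\sup_{\mu\ \mathrm{Borel}}\Big\{\alpha J_\circ(\mu)+(1-\alpha)\int\bar Q_*(s,\mu(s))\,p_0(ds)\Big\}.
\]
\item[(c)] If $\bar J_*-\bar J_\circ>\delta_*$, the only minimizer of $g$ on $[0,1]$ is $\alpha=1$. If $\bar J_\circ>\bar J_*$, every minimizer on $[0,1]$ satisfies $\alpha\le\delta_*/(\delta_*+\bar J_\circ-\bar J_*)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. By (b), the policy can detect the model after one step and from then on treat the two MDPs separately. This does not conflict with the experiments of \cite{cpt}, which use small networks and finite training. It indicates that the benefit observed there comes from those restrictions, since the objective itself hardly ties the two MDPs together.

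\section{Examples}

This section answers two questions. (1) Are the deterministic component and the $C^1$ norm needed in Theorem~\ref{thm:main}? (2) Can the GDPG objective have no local maximizer at all in the region where its gradient is guaranteed?

\subsection{The role of determinism and of the norm}

\paragraph{Without a deterministic component, a compromise can be optimal.} In Example~\ref{ex:circle}, add noise with a smooth density $k$ to each step. Under a policy $u$, the discounted densities satisfy
\[
\rho^u_\pm(y)=1+\gamma\int\rho^u_\pm(s)\,k(y-s-c_\pm-u(s))\,ds .
\]
Subtract the equation for $\rho^0=1/(1-\gamma)$, and estimate first in $L^1$ and then in $L^\infty$. This gives $\|\rho^u_\pm-\rho^0\|_\infty\le C\|u\|_{L^1}$. Since $\rho^u_\pm\ge1$, we get $J(u)\le(C\delta-\frac12)\|u\|_{L^2}^2$. For small $\delta$, the compromise is the global maximizer.

\paragraph{The $C^1$ norm cannot be replaced by $C^2$.} Let the state be $(z,y,b,b',b'')\in(\R/\mathbb Z)^5$, initially uniform, and let the agent observe $(z,y,b)$. For $a\in[-1,1]$, the next state is $(y+a,w_1,w_2,b,b')$ with $w_1,w_2$ independent and uniform. The reward is $a\cos2\pi b''-a^2/2$, and the channel is the circle coordinate $z$. At $\mu=0$ we have $\kappa_2=\gamma$, and A.1--A.3 hold. Moreover $q(x_{t+2})=\cos2\pi b_t$, so \eqref{memory} fails with two steps of memory.

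Nevertheless $0$ is a $C^2$-local maximizer. Under a policy $u$ with $\|u\|_{C^2}\le\eta$ small, the chain $z_t$ has a transition density $k(z,z')\in[\frac12,2]$ with $|\partial_zk|\le C\eta$. Thus $\E[a_{t+2}\mid s_0,\dots,s_t]=\phi(y_t+a_t)$ for a function $\phi$ with Lipschitz constant at most $C\eta\|u\|_{L^2}$. Since $y_t$ and $b_t$ are independent,
\[
|\E\,a_{t+2}\cos2\pi b_t|=\big|\E\,[\phi(y_t+a_t)-\phi(y_t)]\cos2\pi b_t\big|\le C\eta\|u\|_{L^2}^2 .
\]
The linear part of the reward has mean zero at times $0$ and $1$, and $\E a_t^2\ge\frac12\|u\|_{L^2}^2$. Hence $J(u)\le(C\eta-\frac14)\|u\|_{L^2}^2/(1-\gamma)\le0$. So Theorem~\ref{thm:main} fails in $C^2$, and Theorem~\ref{thm:saddle} does not extend to two steps of memory.

\subsection{A GDPG objective without local maximizers}

Let $S=A=[-1,1]$, and let $p_0$ have full support. Set
\[
T_*=\frac s2+\frac a{20},\qquad s'=T_*+\frac{(2+a)\xi}{30},\qquad r=-\frac{a^2}2-s^2+\gamma T_*^2,
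\]
where $\xi$ has a smooth even density supported in $[-1,1]$. We claim that for every $\gamma$ and every $\alpha\notin\{0,1\}$, no interior $C^1$ policy with $\kappa_1<1$ is a $C^1$-local maximizer of $\mathcal J_\alpha$. This covers all interior $C^1$ policies with $|\mu'|\le10$.

Let $v(a)$ be the variance of the noise, and put $W_*=V_*+s^2$ and $W_\circ=V_\circ+s^2$. Then
\[
Q_*=-s^2-\tfrac12a^2+\gamma W_*(T_*),\qquad
Q_\circ=-s^2-\tfrac12a^2-\gamma v(a)+\gamma\E W_\circ(s').
\]
At a local maximizer, Theorem~\ref{thm:gdpg}(a) gives $q_*=0$ on the invariant interval $I=F_*(S)$, which contains $I_0=[-0.45,0.45]$. The identity $W_*'=\mu'q_*+\frac\gamma2W_*'\circ F_*$ then forces $W_*'=0$ on $I$. Since $q_*=-\mu+\frac{\gamma}{20}W_*'\circ F_*$, it follows that $\mu=0$ on $I$. The true dynamics preserve $I_0$ under every action, so $W_\circ$ is constant there. Therefore $q_\circ=-\gamma v'(0)\ne0$ on $I_0$, which contradicts Theorem~\ref{thm:gdpg}(a).

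\section{Related Work}

Whether gradients exist under deterministic transitions is studied in \cite{cpt,dvpg,fractal}. Our local results concern the regime in which they do. In finite partially observed problems, memoryless policies can be much worse than policies with memory \cite{singh}, and memory is central to the guarantees for domain randomization in \cite{chen}. Fujinami et al.\ prove convergence of policy gradient for randomized linear quadratic problems, within static \cite{fuji1} and history-dependent \cite{fuji2} controller classes. Our results concern nonlinear perturbations of a memoryless policy.

The closest earlier work is on signaling. Witsenhausen \cite{wits} showed that it can make nonlinear controllers better than linear ones. Bismut \cite{bismut} and Sandell and Athans \cite{sandell} embed observations in small changes of shared controls, and \cite{peshkin} gives reactive policies explicit external memory. The idea behind Theorem~\ref{thm:global} is theirs, and the proof of Lemma~\ref{lem:code} is a random binning argument in the style of \cite{gp}. We know of no earlier form of Theorems~\ref{thm:main} and~\ref{thm:saddle}. Rapidly oscillating variations are classical in optimal control, for instance in connection with Goh's conditions \cite{goh}, where the oscillation is in time. Zheng and Tang \cite{zheng} use the coupling to a spare controller state to exclude spurious local minima in linear quadratic Gaussian control. Our policies have no such state.

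\section{Conclusion}

Deterministic and stochastic transitions share a gradient formula, but their local maxima differ. With a deterministic component, local optimality among memoryless policies already imposes the first-order conditions for policies with memory. A weighted objective over distinguishable deterministic models therefore has no stable compromise after the first step, unless the policy class or added noise prevents signaling.

We have not bounded the network size or the training time that gradient ascent needs to find the improving perturbations. It also remains open whether A.2 can be dropped from Theorem~\ref{thm:main}, and what happens for a continuum of models that share no channel.

\appendix

\section{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
Let $Pg=\int f_w\,g\circ F_w\,d\lambda$. In supremum norms, $\|\gamma Pg\|\le\gamma\|g\|$. Differentiating under the integral gives
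\[
\|\nabla(\gamma Pg)\|\le\kappa_1\|\nabla g\|+C\|g\|,\qquad
\|\nabla^2(\gamma Pg)\|\le\kappa_2\|\nabla^2g\|+C\|g\|_{C^1},
\]
the second when $\mu\in C^2$. Also $\kappa_1^2\le\gamma\kappa_2$ by the Cauchy--Schwarz inequality. So if $\kappa_j<1$, then $\gamma P$ is a contraction of $C^j$ for an equivalent norm with large weights on the lower derivatives. The same norm works in a $C^j$ neighborhood of $\mu$.

For fixed $g\in C^j$, the function $Pg\in C^j$ depends continuously on $\mu$. Hence $Rg=\sum_{n\ge0}(\gamma P)^ng$ is jointly continuous in $(\mu,g)$. Apply this to $V^\mu=R\,r(\cdot,\mu)$ and $Q^\mu=r+\gamma\int f\,V^\mu\circ T\,d\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:code} and Theorem~\ref{thm:global}}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
By A.1 and compactness, we can cover $S\times A$ by finitely many open sets $N$, each with a segment $I\subset A$, so that the following holds for some $c_0>0$. For all $(s,a)\in N$, the segment lies within $\eta$ of $a$, and
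\[
|\Lambda_i(s,a_1)-\Lambda_i(s,a_2)|\ge c_0|a_1-a_2|\qquad(a_1,a_2\in I,\ 1\le i\le K).
\]
Indeed, take a short segment through a nearby interior action, in a direction outside the $K$ kernels of the $\nabla_a\Lambda_i$.

Tile $\R^d$ by cubes of side $\delta$. Color them independently, giving each non-blank color probability $p$. Choose $p>0$ with $p|\Omega|\le1$ and $p|\Omega|\nu'(\R^d)<\eta/2$. By Markov's inequality, $\nu'(c\ne\mathrm{blank})<\eta$ with probability at least $1/2$.

For each $N$, take a net of $O(\delta^{-\dim S})$ points in its projection to $S$. Make it fine enough that passing to the nearest net point moves each $\Lambda_i(\cdot,a_1)$ by at most $\delta$. For a net point $s$ and $a_1\in I$, consider the family of cubes within distance $\delta$ of some $\Lambda_i(s,a_1)$. It has at most $4^dK$ members. It meets the family of $a_2$ only for $a_2$ in a subset of $I$ of length $O(\delta)$. A greedy choice therefore gives at least $c_1/\delta$ actions with disjoint families, for a constant $c_1>0$.

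The probability that none of these families is entirely of color $\omega$ is at most $(1-p^{4^dK})^{c_1/\delta}$. The sum of these bounds over $N$, the net points and $\omega$ tends to zero with $\delta$. So a suitable coloring exists. Only finitely many choices are involved in defining $a'$, so it can be taken Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Because of discounting, it suffices to approximate the return over a fixed horizon $H$. We use two facts.

(i) Any excursion policy agrees with a continuous one for $H$ steps, with probability as close to $1$ as desired, and without an increase in its distance to $\mu_0$. To see this, apply Lusin's theorem to the sum of the laws of $h_0,\dots,h_{H-1}$ and extend by Tietze's theorem. Then project the values onto the ball of radius $\|\pi-\mu_0\|_\infty$ about $\mu_0(s)$, and then onto $A$. The same argument works within the class of memoryless policies.

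(ii) Let $\pi$ be continuous. Suppose another policy satisfies $|a_t-\pi(h_t)|\le\eta$ for all $t<H$, along its own trajectory, with probability at least $1-\eta$. Then its return tends to that of $\pi$ as $\eta\to0$. Indeed, the finite-horizon action values $Q_t(x,h,a)$ of $\pi$ are continuous by backward induction, hence uniformly continuous on excursions of length at most $H$. The difference of returns is
\[
\E\sum_{t<H}\gamma^t\big[Q_t(x_t,h_t,a_t)-Q_t(x_t,h_t,\pi(h_t))\big].
\]

By (i) we may assume that $\pi$ is continuous. Let $\Omega$ be the set of words of length at most $H$ in a finite $\eta$-net of $S$, with the empty word as blank. Apply Lemma~\ref{lem:code}, with $\nu'$ equal to $\nu$ plus the law of $\ell(s_0)$. Define
\[
\mu(s)=a'\big(s,\pi(\omega,s),\omega^+\big),\qquad \omega=c(\ell(s)),
\]
where $\omega^+$ is $\omega$ followed by the net point nearest to $s$, or blank if that word is too long. Then $\|\mu-\mu_0\|_\infty\le\|\pi-\mu_0\|_\infty+\eta$.

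Except with probability $H\eta$, every excursion that begins before time $H$ begins on a blank. On that event, induction shows that $c(\ell(s_t))$ is the rounded excursion $h_t$ without its last entry. By uniform continuity of $\pi$ and (ii), the return of $\mu$ tends to that of $\pi$ as $\eta\to0$. Finally, make $\mu$ continuous by (i), approximate it uniformly by a smooth policy, and apply (ii) once more.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Step 1: two tools}

Call $(x_0,w_0,w_1,\dots)$ the \emph{noise path}. It determines the trajectory of any policy. By connectedness, the components visited and the types do not depend on the policy.

Let $\mu_n\to\mu$ in $C^1$, let $\eps_n\to0$, and let $U_n:S\to\R^m$ be uniformly bounded. Write $x_t,s_t$ for the trajectory of $\mu_n$, and put $z_t=\ell(s_t)$. Use tildes for the trajectory of $\mu_n+\eps_nU_n$ on the same noise path. For fixed $t$ we have $|\tilde x_t-x_t|=O(\eps_n)$. The noise path up to time $t$ has density $\prod_{j<t}f(x_j,a_j,w_j)$ with respect to $p_0\otimes\lambda^{\otimes t}$, so its laws under the two policies differ by $O(\eps_n)$ in total variation.

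The performance difference identity \cite{kl} states that
\[
J(\mu'')-J(\mu')=\E_{\mu''}\sum_t\gamma^t\big[Q^{\mu'}(x_t,a_t)-V^{\mu'}(x_t)\big].
\]
By Lemma~\ref{lem:reg}, $Q^{\mu_n}\to Q^\mu$ in $C^1$. Therefore
\begin{equation}\label{first}
J(\mu_n+\eps_nU_n)-J(\mu_n)=\eps_n\,\E_{\mu_n}\sum_t\gamma^tq(x_t)\cdot U_n(\tilde s_t)+o(\eps_n).
\end{equation}
The error is uniform over all $U_n$ with a given bound.

The second tool is the random field
\[
\Xi(y)=\sum_{p\in\mathbb Z^d}\xi_p\,\chi(y-p),\qquad y\in\R^d .
\]
Here the $\xi_p$ are independent and uniform on $[-\pi,\pi]$, and $\chi$ is smooth, equal to $1$ on $[-\frac12,\frac12]^d$, and supported in $(-1,1)^d$. The field and its gradient have deterministic bounds. Each $\Xi(y)$ is some $\xi_p$ plus an independent centered variable. So it has mean zero, has density at most $1/2\pi$, and is uniform modulo $2\pi$. Restrictions of $\Xi$ to sets at mutual distance greater than $2\sqrt d$ are independent. Below, the field \emph{near} a set means its restriction to the unit neighborhood of that set.

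\subsection*{Step 2: removing repetitions}

Let $\sigma_H$ be the least distance between two of the sets $\cZ_{-1},\dots,\cZ_{H-1}$, with $\sigma_0=\infty$.

\begin{lemma}\label{lem:sep}
For every $H$ there are policies $\mu_n\to\mu$ in $C^1$, and numbers $\eps_n>0$ and $M_n\to\infty$, such that
\[
\eps_nM_n\to0,\qquad J(\mu)-J(\mu_n)=o(\eps_n),
\]
and $M_n\sigma_H\to\infty$ in probability under $\mu_n$.
\end{lemma}

\begin{proof}
For $H=0$ take $\mu_n=\mu$, $\eps_n=n^{-2}$ and $M_n=n$. Assume the claim for $H$. Let the $m$ coordinates of $U_n(s)$ be independent copies of $\Xi$ evaluated at $M_n\ell(s)$, and put $\mu_n'=\mu_n+\eps_nU_n$. Then $\mu_n'\to\mu$ in $C^1$, uniformly over the fields.

For fixed $t$ we have $U_n(\tilde s_t)=U_n(s_t)+O(\eps_nM_n)$, and $U_n(s_t)$ has mean zero over the fields. By \eqref{first}, the loss $\mathcal L_n=J(\mu)-J(\mu_n')$ has mean $o(\eps_n)$. It is nonnegative for large $n$, by local maximality. Choose $\delta_n\to0$ so slowly that the mean is $o(\delta_n^2\eps_n)$, and set
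\[
\eps_n'=\delta_n^2\eps_n,\qquad M_n'=1/(\delta_n\eps_n).
\]
Then $\eps_n'M_n'\to0$ and $M_n'/M_n\to\infty$. The sets $\cZ_j$ with $j<H$ move by $O(\eps_n)=o(1/M_n)$, so they remain separated. It remains to separate $\tilde\cZ_H$ from them.

Fix a noise path on which $M_n\sigma_H$ is large. The state $\tilde x_H$ and the sets $\tilde\cZ_j$, $j<H$, are determined by the fields near $M_nz_0,\dots,M_nz_{H-1}$. These are independent of the fields near $M_nz_H$. Conditionally, $U_n(\tilde s_H)$ thus has a bounded density on a bounded set. By A.1 and compactness, on each sufficiently small ball of actions some entry of $\nabla_a\Lambda_i(\tilde s_H,\cdot)$ is uniformly bounded away from zero. Hence, for fixed $B$, the point $\Lambda_i(\tilde s_H,\tilde a_H)$ lies within $B/M_n'=B\delta_n\eps_n$ of a given point with conditional probability $O(B\delta_n)$.

The remaining point $\tilde z_{H+1}$ is one of these unless $\iota_H=0$. Under any policy, an erasure lands within $B/M_n'$ of a given point with probability at most the largest $\nu$-measure of a ball of that radius. This tends to zero because $\nu$ is finite and has no atoms.

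By the total variation bound in Step 1, the nonnegative variable
\[
\mathcal L_n/\eps_n'+\E_{\mu_n'}\min\{1,\ 1/(M_n'\sigma_{H+1})\}
\]
therefore has mean tending to zero over the fields. Choose a realization at which it does not exceed its mean.
\end{proof}

\subsection*{Step 3: writing and reading}

Let $C_i(s)=\nabla_a\Lambda_i(s,\mu(s))$. For $e\in\R^d$, let $\mathcal O$ be the open set of $s$ at which the points $\Lambda_i(s,\mu(s))$ are distinct and all $e^\top C_i(s)$ are nonzero. By A.1, A.2 and Fubini's theorem, we can fix $e$ so that under $\mu$, almost surely, every $s_t$ lies in $\mathcal O$.

Fix $k\ge1$ and types $i_1,\dots,i_k\ge1$. Fix smooth functions $v_1,\dots,v_k:S\to[-1,1]$ with compact support in $\mathcal O$, and a smooth $b:S\to\R^m$. Put $\Pi_{0,t}=1$, and for $j\ge1$ define
\[
\Pi_{j,0}=0,\qquad \Pi_{j,t+1}=\one\{\iota_t=i_j\}\,v_j(s_t)\,\Pi_{j-1,t}.
\]
We claim that
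\begin{equation}\label{Gamma}
\Gamma:=\E_\mu\sum_t\gamma^t\,\Pi_{k,t}\ b(s_t)\cdot q(x_t)=0 .
\end{equation}

\emph{Biasing a phase.} For $|\tau|\le\frac12$, let $\Delta(\tau,\theta)$ be the solution of $\Delta=\tau\cos(\theta+\Delta)$. It is smooth and $2\pi$-periodic in $\theta$, with $|\Delta|\le|\tau|$, $|\partial_\theta\Delta|\le2|\tau|$ and $|\partial_\tau\Delta|\le2$. The angle $\theta'=\theta+\Delta$ satisfies $\theta=\theta'-\tau\cos\theta'$. So if $\theta$ is uniform, then $\theta'$ has density $(1+\tau\sin\theta')/2\pi$, and
\begin{equation}\label{kepler}
\E\,\Delta(\tau,\theta)=0,\qquad \E\sin\big(\theta+\Delta(\tau,\theta)\big)=\tau/2 .
\end{equation}

\emph{The perturbation.} Choose $C^1$ fields $n_j:S\to\R^m$ with $e^\top C_{i_j}n_j=1$ on the support of $v_j$. Choose smooth $2\pi$-periodic functions $\beta_1,\dots,\beta_k$ with values in $[0,1]$, disjoint supports and a common mean $\bar\beta>0$. Fix $0<|c|\le\eta\le\frac12$ and a horizon $H$. Take $\mu_n$, $\eps=\eps_n$ and $M=M_n$ from Lemma~\ref{lem:sep}.

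With independent copies $\Xi_0,\dots,\Xi_k$ of the field, put $R_0=1$ and, for $1\le j\le k$,
\begin{align*}
\Theta_j(z)&=e\cdot z/\eps+\Xi_j(Mz), & R_j(s)&=\sin\Theta_j(\ell(s)),\\
\theta_j(s)&=\Theta_j\big(\Lambda_{i_j}(s,\mu_n(s))\big), & \tau_j(s)&=\eta\,\beta_j\big(\Xi_0(M\ell(s))\big)\,v_j(s)\,R_{j-1}(s).
\end{align*}
The perturbation is $\eps U$, where
\[
U(s)=\sum_{j=1}^k n_j(s)\,\Delta\big(\tau_j(s),\theta_j(s)\big)+c\,b(s)R_k(s).
\]
The $j$th term of the sum reads $R_{j-1}$ and biases the next value of $R_j$. The factors $\beta_j$ ensure that at most one of these terms is nonzero at any $s$. The last term acts on $R_k$. The bounds on $\Delta$ give $\|\eps U\|_{C^1}\le C\eta$ for large $n$, with $C$ independent of $c$, $H$ and the fields.

\emph{Conditional means.} Fix a noise path on which $M\sigma_H$ is large, and on which $M|z_{t+1}-\Lambda_i(s_t,a_t)|$ is large for all $i$ whenever $t<H$ and $\iota_t=0$. Such paths have probability tending to $1$, by Lemma~\ref{lem:sep} and because $\nu$ has no atoms. Let $\E_\Xi$ denote expectation over the fields.

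For $t<H$, let $\mathcal F_t$ be generated by $\Xi_1,\dots,\Xi_k$ near $M\cZ_{-1},\dots,M\cZ_{t-1}$ and by $\Xi_0$ near $Mz_0,\dots,Mz_{t-1}$. Perturbed points stay within $O(\eps)=o(1/M)$ of unperturbed ones. By induction, $\tilde x_t$ and all $R_j(\tilde s_t)$ are therefore $\mathcal F_t$-measurable. Given $\mathcal F_t$, the angles $\Xi_0(M\tilde z_t),\theta_1(\tilde s_t),\dots,\theta_k(\tilde s_t)$ are independent and uniform. By \eqref{kepler},
\begin{equation}\label{read}
\E_\Xi[U(\tilde s_t)\mid\mathcal F_t]=c\,b(\tilde s_t)R_k(\tilde s_t).
\end{equation}

To compute the mean of $R_j(\tilde s_{t+1})$, condition on $\mathcal F_t$ and on all fields other than $\Xi_j$. This fixes $\tau_j=\tau_j(\tilde s_t)$. There are three cases.
\begin{enumerate}
\item $\tau_j=0$. Then $\tilde s_{t+1}$ does not depend on $\Xi_j$ near $M\cZ_t$. So $\Theta_j(\tilde z_{t+1})$ is uniform and the mean is zero.
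\item $\tau_j\ne0$ and $\iota_t\ne i_j$. Then $M|z_{t+1}-\Lambda_{i_j}(s_t,a_t)|$ is large. For $\iota_t=0$ this is the choice of noise path. For $\iota_t\ge1$ it holds because $\tilde s_t$ lies in the compact support of $v_j$, inside $\mathcal O$. So $\tilde s_{t+1}$ is independent of $\Xi_j$ near $Mz_{t+1}$, and the mean is again zero.
\item $\tau_j\ne0$ and $\iota_t=i_j$. Only the $j$th term of the sum in $U$ is active, and $\tilde z_{t+1}=\Lambda_{i_j}(\tilde s_t,\mu_n(\tilde s_t)+\eps U(\tilde s_t))$. Taylor's formula, the choice of $n_j$ and $\eps M\to0$ give
\[
\Theta_j(\tilde z_{t+1})=\theta_j(\tilde s_t)+\Delta\big(\tau_j,\theta_j(\tilde s_t)\big)+O(|c|)+o(1).
\]
By \eqref{kepler} the mean is $\tau_j/2+O(|c|)+o(1)$.
\end{enumerate}
Averaging over the other fields, we obtain
\[
\E_\Xi[R_j(\tilde s_{t+1})\mid\mathcal F_t]=\frac{\eta\bar\beta}2\,\one\{\iota_t=i_j\}\,v_j(s_t)\,R_{j-1}(\tilde s_t)+O(|c|)+o(1).
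\]
Also $\E_\Xi R_j(s_0)=0$ for $j\ge1$. Induction on $j$ now gives
\[
\E_\Xi R_k(\tilde s_t)=(\eta\bar\beta/2)^k\,\Pi_{k,t}+O(|c|)+o(1)\qquad(t<H).
\]

\emph{The gain.} Insert this and \eqref{read} into \eqref{first}. The terms with $t\ge H$ contribute $O(\gamma^H)$. The expectation defining $\Gamma$ is continuous under $\mu_n\to\mu$, and $J(\mu_n)=J(\mu)-o(\eps)$. Hence, as $n\to\infty$,
\[
\frac{\E_\Xi J(\mu_n+\eps U)-J(\mu)}{\eps}=c\,(\eta\bar\beta/2)^k\,\Gamma+O(c^2)+O(\gamma^H)+o(1).
\]
The constants in the two $O$ terms do not depend on $c$, $H$ or $n$.

Suppose $\Gamma\ne0$. Choose $\eta$ so small that $\mu_n+\eps U$ eventually lies in the neighborhood on which $\mu$ is maximal. Next choose $c$ small, with the sign of $\Gamma$, then $H$ large, and then $n$ large. The right side is positive, so some realization of the fields improves on $\mu$. This contradiction proves \eqref{Gamma}.

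\subsection*{Step 4: from products to excursions}

The number $\Gamma$ is the integral of $v_1\otimes\dots\otimes v_k\otimes b$ against a finite vector measure carried by $\mathcal O^k\times S$. By \eqref{Gamma} this measure is zero. Summing over the types gives
\[
\E\sum_t\gamma^t\,\one\{h_t\text{ has length at least }k+1\}\ q(x_t)\cdot\psi(s_{t-k},\dots,s_t)=0
\]
for every bounded Borel $\psi$ on $S^{k+1}$. For $k=0$ the same identity is the ordinary first-order condition, which follows from \eqref{first} with $\mu_n=\mu$ and $U_n=\pm b$.

Subtract the identity for $k+1$, applied to the same $\psi$ with a dummy first argument. This replaces ``at least'' by ``exactly''. Summing over $k$ proves \eqref{memory}. \qed

\section{Proof of Theorem~\ref{thm:saddle}}

\begin{proof}
We use the operators $P$ and $R$ of Appendix A, and tildes for the policy $\mu+\eps U$. By Lemma~\ref{lem:reg} and its proof, $Q^\mu$ is $C^2$, and $g=q\cdot U$ and $W=Rg$ are $C^1$. By the coupling in Appendix C, $\rho$ is weakly continuous in the policy. The performance difference identity gives
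\[
J(\mu+\eps U)-J(\mu)=\eps\tilde\rho(g)+\tfrac12\eps^2\rho(U^\top\nabla_a^2Q^\mu\,U)+o(\eps^2).
\]
The resolvent identity gives $\tilde\rho(g)-\rho(g)=\gamma\tilde\rho((\tilde P-P)W)$. So the expansion holds with
\[
\mathcal H_\mu[U]=\rho\Big(\tfrac12U^\top\nabla_a^2Q^\mu\,U+\gamma\int\big[W(F_w)\,\nabla_af\cdot U+f_w\,\nabla W(F_w)\cdot\nabla_aT\,U\big]d\lambda\Big).
\]
This is continuous in $(\mu,U)$ by Appendix A.

For a vector field $Y$, let $\mathcal PY=\int f_w(\nabla F_w)^\top Y\circ F_w\,d\lambda$. The operator $\gamma\mathcal P$ has norm at most $\kappa_1<1$ on bounded fields. Differentiating $W=g+\gamma PW$ gives
\[
\nabla W=\sum_{j\ge0}(\gamma\mathcal P)^j\big((\nabla U)^\top q\big)+O(\|U\|_\infty).
\]
Let $B_{t,k}$ be the derivative of $x_{t+k}$ with respect to $a_t$ along the noise path, with later actions chosen by $\mu$. Then $\E\sum_{t,k}\gamma^{t+k}\|B_{t,k}\|<\infty$, and
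\begin{equation}\label{principal}
\mathcal H_\mu[U]=\E\sum_{t\ge0}\sum_{k\ge1}\gamma^{t+k}\,q(x_{t+k})\cdot\nabla U(x_{t+k})\,B_{t,k}\,U(x_t)+O(\|U\|_\infty^2).
\end{equation}

Choose $e$ and $\mathcal O$ as in Appendix C. By hypothesis and the argument of Step 4, there are a type $i$, a smooth $v$ with compact support in $\mathcal O$, and a smooth $b$, such that
\[
\Gamma=\E\sum_t\gamma^{t+1}\one\{\iota_t=i\}\,v(s_t)\,b(s_{t+1})\cdot q(x_{t+1})>0 .
\]
Take a $C^1$ field $n$ with $e^\top C_in=1$ on the support of $v$. Put $\Theta(z)=Ne\cdot z+\Xi(\sqrt N z)$ and
\[
U_N(s)=n(s)v(s)\cos\Theta\big(\Lambda_i(s,\mu(s))\big)+b(s)\sin\Theta(\ell(s)).
\]
These functions are uniformly bounded.

Divide \eqref{principal} by $N$, and fix a noise path and a pair $(t,k)$. Up to $O(N^{-1/2}\|B_{t,k}\|)$, the summand is a sum of four products of two sinusoids, with coefficients independent of $\Xi$. One sinusoid has its phase at $z_t$ or $\Lambda_i(s_t,a_t)$, and the other at $z_{t+k}$ or $\Lambda_i(s_{t+k},a_{t+k})$. Phases at distinct points are independent and uniform for large $N$, so the product then has mean zero.

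By A.2, A.3 and the absence of atoms in $\nu$, almost surely the only coincidence is $z_{t+1}=\Lambda_i(s_t,a_t)$, with $k=1$ and $\iota_t=i$. In that case $\nabla(\ell\circ o)B_{t,1}=C_i(s_t)$, and the product is
\[
v(s_t)\,b(s_{t+1})\cdot q(x_{t+1})\,\cos^2\Theta(z_{t+1}).
\]
Dominated convergence gives $\E_\Xi\mathcal H_\mu[U_N]/N\to\Gamma/2$. Choose realizations that attain at least the mean, approximate them in $C^1$ by smooth functions, and rescale by a constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:gdpg}}

\begin{proof}
The hypotheses give A.1, and they give A.2 for every policy.

(a) Corollary~\ref{cor:models} gives $q_*=0$ on $F_*(S)$. Now apply \eqref{memory} with $\psi(h_t)=q_\circ(s_t)\one\{s_t\in F_*(S)\}$. The model contributes nothing, so $q_\circ=0$ at $p_0$-almost every point of $F_*(S)$. Full support and continuity give the claim.

(b) Every memoryless policy satisfies $J_*(\mu)\le\int\bar Q_*(s,\mu(s))\,p_0(ds)$, which bounds $g(\alpha)$ from above. Conversely, fix a Borel policy $\mu$. Let $\pi$ play $\bar\mu_*$ on excursions whose first two entries $s,s'$ satisfy $s'=T_*(s,\mu(s))$, and let it play $\mu$ on all other excursions. In the true MDP, $\pi$ almost surely always plays $\mu$. In the model it plays $\mu$ once and is optimal afterwards. Its weighted return is therefore the expression in braces, and Theorem~\ref{thm:global} approximates this return by smooth memoryless policies.

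(c) By (b), $g(0)=\bar J_*$ and $g(1)=\bar J_\circ$. Taking $\mu=\bar\mu_\circ$ in (b) gives
\[
g(\alpha)\ge\alpha\bar J_\circ+(1-\alpha)(\bar J_*-\delta_*).
\]
In the first case the right side exceeds $g(1)$ for all $\alpha<1$. In the second case a minimizer satisfies $g(\alpha)\le g(0)$, and the inequality rearranges to the stated bound.
\end{proof}

\end{document}
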